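# Sharp Error Bounds for Root-to-Leaves Hierarchical Tucker Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case error of root-to-leaves truncation of an order-$d$ tensor to the hierarchical Tucker format. For the algorithm of Leys, Meerbergen, Vannieuwenhoven, and Vivet, we lower the quasi-optimality factor from $\sqrt2(d-1)$ to $2(d-1)^{3/4}$ and prove that the exponent $3/4$ is optimal. Hence the classical factor $\sqrt{2d-3}$ fails for this algorithm in general. If its normalization step is omitted, the worst-case factor drops to $\Theta(\sqrt{d\log d})$. If, in addition, the transfer tensors are formed on a return pass, the factor $\sqrt{2d-3}$ holds on every binary tree at the same asymptotic cost.

## 1. Introduction

The hierarchical Tucker decomposition (HTD) [4, 6] compresses a tensor by bounding the ranks of the matricizations attached to the nodes of a dimension tree. The standard leaves-to-root (LTR) algorithm returns an approximation whose error is at most $\sqrt{2d-3}$ times the best possible [4, 5].

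Leys, Meerbergen, Vannieuwenhoven, and Vivet [11] recently showed that sequential root-to-leaves (RTL) truncation can be an order of magnitude faster when randomized singular value decompositions (SVDs) are used. Their main theorem [11, Theorem 4.7], which follows Hackbusch [5, Theorem 11.63], gives the weaker factor

$$\sum_{l=2}^{L}\sqrt{m_l}\;\le\;\sqrt{(L-1)(2d-2)}\;\le\;\sqrt2\,(d-1),\tag{1.1}$$

where $L$ is the number of layers and $m_l$ is the number of truncations in layer $l$. In their experiments, however, the squared error never exceeded the sum of the squared discarded singular values. If that always held, RTL would be as accurate as LTR.

This paper settles the worst case for both RTL variants of [11], and gives a third variant that has the cost of RTL and the guarantee of LTR.

| RTL variant | Previous factor | Factor proved here |
|---|---|---|
| Normalized [11, Algorithm 4.1] | $\sqrt2(d-1)$ | $2(d-1)^{3/4}$, of optimal order |
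| Unnormalized [5], [11, Remark 4.13] | $\sqrt2(d-1)$ | $O(\sqrt{d\log d})$, of optimal order |
| Two-pass (Section 6) | none | $\sqrt{2d-3}$ |

More precisely, the worst-case factor of the normalized algorithm is $\Theta\big((d\min\{L,\sqrt d\})^{1/2}\big)$ whenever $L\ge2\log_2d$.

The closest work on lower bounds is that of Fahrbach and Ghadiri [3], who proved that the factor $\sqrt d$ is tight for Tucker truncation. We borrow their device of adding one rank-1 term to a tensor of the target rank. Their truncation errors are mutually orthogonal, so exceeding order $\sqrt d$ needs a different mechanism. The bound $\sqrt{2d-3}$ was recently extended to $*$-algebras [8], and other randomized or parallel tree algorithms appear in [2, 9, 14]. These works do not treat sequential RTL truncation. Whether a polynomial-time algorithm can beat the LTR factor at prescribed ranks is a separate question [1, Problem 6.1], which we do not address.

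Section 2 fixes notation and Section 3 recalls the algorithms. Section 4 proves the upper bounds. Section 5 and Appendix A prove their sharpness. Section 6 presents the two-pass algorithm, and Section 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\preceq$ for the positive semidefinite order. A *contraction* has spectral norm at most $1$. An operator on some modes of a tensor is extended by the identity on the others.

For a set of modes $t$, let $\mathcal X_{(t)}$ be the matricization of $\mathcal X$ with rows indexed by $t$. Its *Gram matrix* is $\Gamma_t(\mathcal X)=\mathcal X_{(t)}\mathcal X_{(t)}^\top$. The same notation applies to a matrix whose rows are indexed by modes, with the column index regarded as one more mode.

For $\Gamma\succeq0$, let $\tau_r(\Gamma)$ be the sum of all but its $r$ largest eigenvalues. This is monotone with respect to $\preceq$. A *rank-$r$ truncation projector* of $\Gamma$ is the orthogonal projector $\Pi$ onto $r$ dominant eigenvectors. If $\operatorname{rank}\Gamma\le r$, nothing is discarded and we take $\Pi=I$. We use three elementary facts, which also underlie [11, Lemma 4.6].

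* **(G1)** If $c\subseteq t$, then $\Gamma_c$ is a partial trace of $\Gamma_t$. Thus $\Gamma_t(\mathcal X)\preceq\Gamma_t(\mathcal Y)$ implies $\Gamma_c(\mathcal X)\preceq\Gamma_c(\mathcal Y)$.
* **(G2)** If $N$ is a contraction on modes outside $t$, then $\Gamma_t(N\mathcal X)\preceq\Gamma_t(\mathcal X)$.
* **(G3)** If $\Pi$ is a truncation projector of $\Gamma_t(\mathcal X)$, then $\Gamma_t(\Pi\mathcal X)=\Pi\,\Gamma_t(\mathcal X)\preceq\Gamma_t(\mathcal X)$.

## 3. Hierarchical Tucker decomposition

### 3.1. Definition

Let $\mathcal A$ be a real tensor of order $d\ge2$. We identify the nodes of a dimension tree with sets of modes. The root is $\{1,\dots,d\}$, the leaves are singletons, and every other node, including the root, is partitioned by at least two children. The number $m$ of non-root nodes is at most $2d-2$.

Given ranks $r_t\ge1$, let $\Delta$ be the distance from $\mathcal A$ to the set of tensors $\mathcal X$ with $\operatorname{rank}\mathcal X_{(t)}\le r_t$ for all $t$. By the Eckart–Young theorem,

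$$0\preceq\Gamma\preceq\Gamma_t(\mathcal A)\quad\Longrightarrow\quad\tau_{r_t}(\Gamma)\le\Delta^2.\tag{3.1}$$

For each algorithm, $\widehat{\mathcal A}$ denotes the output, $\varepsilon_t$ the norm of the part discarded by the SVD at node $t$, and $W=\sum_t\varepsilon_t^2$. As in (1.1), the truncated SVDs are exact, except in Section 6.

### 3.2. Existing algorithms

A *slicing* is a sequence of layers $\mathcal T_1,\dots,\mathcal T_L$ that starts with the root and ends with the leaves. Each layer is a partition of the modes into nodes and refines the previous layer. Each layer is divided into ordered *groups*. As in [11], a group consists of the children of one parent.

**Definition 3.1 (Normalized RTL).** Set $\mathcal X_1=\mathcal A$. For $l=2,\dots,L$ and $t\in\mathcal T_l$, obtain $\mathcal Y_t$ from $\mathcal X_{l-1}$ by applying the projectors of the nodes that precede $t$ in its group. Let $\Pi_t$ be a rank-$r_t$ truncation projector of $\Gamma_t(\mathcal Y_t)$. Set $\mathcal X_l=\big(\prod_{t\in\mathcal T_l}\Pi_t\big)\mathcal X_{l-1}$ and $\widehat{\mathcal A}=\mathcal X_L$.

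This is the M-HOSVD scheme of [11, Theorem 4.7]. A node that belongs to several layers has rank at most $r_t$ after the first of them, so it is truncated only once.

Without normalization, a node does not see later truncations in other branches. We describe this variant for binary trees.

**Definition 3.2 (Unnormalized RTL).** Set $F_{\rm root}=\operatorname{vec}\mathcal A$. At a node $t$ with children $a,b$, let $\Pi_a$ be a rank-$r_a$ truncation projector of $\Gamma_a:=\Gamma_a(F_t)$. Let $\Pi_b$ be a rank-$r_b$ truncation projector of $\Gamma_b:=\Gamma_b(\Pi_aF_t)$. For $c=a,b$, continue with a matrix $F_c$ such that $F_cF_c^\top=\Pi_c\Gamma_c$. The output is $\widehat{\mathcal A}=M_{\rm root}\mathcal A$, where $M_t=I$ at leaves and $M_t=M_a\Pi_a\otimes M_b\Pi_b$ otherwise.

In practice, $F_c$ is the factor $\widehat U\widehat\Sigma$ of the truncated SVD.

## 4. Truncation and error analysis

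### 4.1. The normalized algorithm

Instead of applying the triangle inequality to the errors, we bound the inner product of each error with the input.

**Theorem 4.1.** *For every tree and slicing, normalized RTL satisfies*

$$\|\mathcal A-\widehat{\mathcal A}\|^2\le\min\{L-1,\,2\sqrt m\}\,W\qquad\text{and}\qquad\|\mathcal A-\widehat{\mathcal A}\|\le2(d-1)^{3/4}\Delta .$$

*Moreover, $W\le m\Delta^2$.*

*Proof.* For $s\in\mathcal T_l$, facts (G2) and (G3) give

$$\Gamma_s(\mathcal X_l)\preceq\Gamma_s(\Pi_s\mathcal Y_s)\preceq\Gamma_s(\mathcal Y_s)\preceq\Gamma_s(\mathcal X_{l-1}).$$

A node is contained in one node of each earlier layer. Hence (G1) yields $\Gamma_t(\mathcal Y_t)\preceq\Gamma_t(\mathcal A)$, and $\varepsilon_t\le\Delta$ by (3.1).

List the non-root nodes as $t_1,\dots,t_m$, layer by layer and group by group. Put

$$\mathcal Z_0=\mathcal A,\qquad\mathcal Z_k=\Pi_{t_k}\mathcal Z_{k-1},\qquad\mathcal E_k=\mathcal Z_{k-1}-\mathcal Z_k,\qquad\delta_k=\|\mathcal E_k\|.$$

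Then $\mathcal Z_m=\widehat{\mathcal A}$ and $\|\mathcal A\|^2-\|\mathcal Z_k\|^2=\sum_{j\le k}\delta_j^2$. The tensor $\mathcal Z_{k-1}$ arises from $\mathcal Y_{t_k}$ by projections outside $t_k$. Therefore $\delta_k\le\varepsilon_{t_k}$ and

$$D_k:=\Gamma_{t_k}(\mathcal A)-\Gamma_{t_k}(\mathcal Z_{k-1})\succeq0.$$

It follows that

$$\|(I-\Pi_{t_k})\mathcal A\|^2=\delta_k^2+\operatorname{tr}\big((I-\Pi_{t_k})D_k\big)\le\delta_k^2+\operatorname{tr}D_k=\sum_{j\le k}\delta_j^2 .$$

Since $\mathcal E_k$ lies in the range of $I-\Pi_{t_k}$, we obtain

$$\|\mathcal A-\widehat{\mathcal A}\|^2=2\sum_k\langle\mathcal A,\mathcal E_k\rangle-\sum_k\delta_k^2\le\sum_{k=1}^m\Big(2\delta_k\Big(\sum_{j\le k}\delta_j^2\Big)^{1/2}-\delta_k^2\Big).$$

The right side is at most $2\sqrt m\,W$ by the Cauchy–Schwarz inequality. It is also nondecreasing in each $\delta_j$, and $\delta_j\le\Delta$. So it is at most

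$$\Delta^2\sum_{k=1}^m(2\sqrt k-1)\le\Delta^2\int_0^m2\sqrt x\,dx=\tfrac43m^{3/2}\Delta^2\le4(d-1)^{3/2}\Delta^2 .$$

The bound $(L-1)W$ is the known one. Projectors in one layer commute, so their errors are orthogonal, and the triangle inequality is applied across layers. ∎

### 4.2. The unnormalized algorithm

Here the dependence on $L$ is only logarithmic. The proof tracks a nuclear norm, which grows slowly when rows are appended.

**Lemma 4.2.** *Let $T=I-M$ with $M$ a contraction. For matrices $F,E$ of compatible size and every integer $J\ge0$,*

$$\big\|[F\ \ E]^\top TF\big\|_*\le(1+2^{-J})\|F^\top TF\|_*+(2J+\sqrt2)\|E\|^2 .$$

*Proof.* Put $Y=F^\top TF$ and $R=E^\top TF$. We may multiply $F$ and $E$ on the right by orthogonal matrices and delete zero columns of $E$. So assume that $Y^\top Y=\operatorname{diag}(y_i^2)$ with $y_i\ge0$, and that $E$ has orthogonal columns of squared norms $s_a>0$. Then $\|Y\|_*=\sum_iy_i$.

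From $T^\top T\preceq T+T^\top$ we get $\|TFx\|^2\le2\|x\|\|Yx\|$. Apply this first to vectors supported on $\{i:y_i\le\lambda\}$, and then to coordinate vectors. This gives

$$\sum_{i:\,y_i\le\lambda}R_{ai}^2\le2s_a\lambda,\qquad\qquad\sum_aR_{ai}^2/s_a\le2y_i.\tag{4.1}$$

A nuclear norm is at most the sum of the row norms, and also at most the sum of the column norms. By (4.1), the entries of $R$ with $y_i\le s_a$ form a matrix whose row norms sum to at most $\sqrt2\|E\|^2$. Stack the other entries of $R$ below $Y$. The column norms of this matrix sum to at most

$$\sum_iy_i+\frac12\sum_{(a,i):\,y_i>s_a}R_{ai}^2/y_i .$$

For each $j=1,\dots,J$, the pairs with $2^{j-1}s_a<y_i\le2^js_a$ contribute at most $4\|E\|^2$ to the last sum, by the first inequality in (4.1). The pairs with $y_i>2^Js_a$ contribute at most $2^{1-J}\sum_iy_i$, by the second. Adding these bounds proves the claim. ∎

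**Theorem 4.3.** *On a binary tree of height less than $L$, unnormalized RTL satisfies*

$$\|\mathcal A-\widehat{\mathcal A}\|^2\le22\,(1+\lceil\log_2L\rceil)\,W,\qquad W\le(2d-2)\Delta^2 .$$

*In particular, its quasi-optimality factor is $O(\sqrt{d\log d})$.*

*Proof.* By (G1)–(G3) and induction from the root, $\Gamma_c\preceq\Gamma_c(\mathcal A)$. Thus $\varepsilon_c\le\Delta$.

Let $\Psi_t=\|F_t^\top(I-M_t)F_t\|_*$, which vanishes at leaves. Let $t$ have children $a,b$. Put $\Pi=\Pi_a\otimes\Pi_b$ and $w=\varepsilon_a^2+\varepsilon_b^2=\|(I-\Pi)F_t\|^2$. We have

$$I-M_t=(I-\Pi)+\big((I-M_a)\otimes I\big)\Pi+\big(M_a\otimes(I-M_b)\big)\Pi .$$

The first summand contributes at most $w$ to $\Psi_t$. Each of the others has the form $(T\otimes K)\Pi$, where $T=I-M_c$ acts on a child $c$ and $K$ is a contraction on its sibling.

By (G2) and (G3), $\Gamma_c(\Pi F_t)\preceq F_cF_c^\top\preceq\Gamma_c(F_t)$. Hence $\Gamma_c(F_t)=F_cF_c^\top+EE^\top$ with $\|E\|^2\le w$, and there are contractions $N,N'$ with

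$$(F_t)_{(c)}=[F_c\ \ E]\,N,\qquad(\Pi F_t)_{(c)}=F_cN'.$$

Let $O$ be orthogonal. In the matricization at $c$, the maps $K$ and $O$ act as right multiplication by a contraction $K'$. Therefore

$$\langle F_t,(T\otimes K)\Pi F_tO\rangle=\operatorname{tr}\big(N^\top[F_c\ \ E]^\top TF_cN'K'\big)\le\big\|[F_c\ \ E]^\top TF_c\big\|_* .$$

The maximum of the left side over $O$ is $\|F_t^\top(T\otimes K)\Pi F_t\|_*$. Lemma 4.2 now gives

$$\Psi_t\le(1+2^{-J})(\Psi_a+\Psi_b)+4(J+1)\,w .$$

For $J=\lceil\log_2L\rceil$ we have $(1+2^{-J})^L\le\mathrm e$, so $\Psi_{\rm root}\le4\mathrm e(J+1)W$. Since $M_{\rm root}$ is a contraction,

$$\|\mathcal A-\widehat{\mathcal A}\|^2\le2\langle\mathcal A,(I-M_{\rm root})\mathcal A\rangle=2\Psi_{\rm root}.$$

Finally, $8\mathrm e<22$, and one can always take $L\le d$. ∎

Appendix A shows that the logarithm cannot be removed.

## 5. A matching lower bound

### 5.1. Motivation

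Successive errors along a single chain of nodes are orthogonal. This fails if other branches delete parts of the tensor between the steps. We build a chain of length $h$ on which unit errors add up to squared norm of order $h^2$, provided that terms of total squared norm $O(h^2)$ are deleted at the right moments. We then let $n\ge h$ chains share the deleted terms. The total discarded weight is $O(nh)$, whereas the squared error has order at least $nh^2$.

### 5.2. A matrix recurrence

Let $G\in\mathbb R^{h\times h}$ be positive definite with unit diagonal and positive entries. Write $G=U^\top U$, where $U$ is lower triangular with positive diagonal. Its columns $u_k$ are unit vectors supported on coordinates $k,\dots,h$, and $u_h=e_h$. Let $\Lambda$ be the lower triangular part of $G$, including the diagonal. A subscript $[k]$ denotes restriction to the indices $k,\dots,h$. Define

$$Z=U^{-\top}\Lambda,\qquad H_k=ZZ^\top-\sum_{i\le k}u_iu_i^\top,\qquad x_k^j=H_ke_j,\qquad C_k=U_{[k]}^{-\top}\Lambda_{[k]}\Lambda_{[k]}^\top U_{[k]}^{-1}.$$

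**Lemma 5.1.** *We have $(H_{k-1})_{[k]}=C_k$. The smallest eigenvalue of $C_k$ is $1$. It is simple, with eigenvector $(u_k)_{[k]}$. Consequently, for $j\ge k$,*

$$\|x_{k-1}^j\|\ge1,\qquad u_k^\top x_{k-1}^j=U_{jk},\qquad x_k^j=(I-u_ku_k^\top)x_{k-1}^j.\tag{5.1}$$

*Proof.* For $a,b\ge k$,

$$u_a^\top H_{k-1}u_b=\sum_{i\le\min(a,b)}G_{ai}G_{bi}-\sum_{i<k}G_{ai}G_{bi}=(\Lambda_{[k]}\Lambda_{[k]}^\top)_{ab}.$$

This is the first claim. Let $S=\Lambda_{[k]}-I$. Then $\Lambda_{[k]}\Lambda_{[k]}^\top=G_{[k]}+SS^\top$ and $G_{[k]}=U_{[k]}^\top U_{[k]}$, so

$$C_k=I+U_{[k]}^{-\top}SS^\top U_{[k]}^{-1}.$$

The matrix $S$ is strictly lower triangular with positive subdiagonal. Hence $\ker S^\top$ is spanned by the first coordinate vector, which $U_{[k]}$ maps to $(u_k)_{[k]}$. This proves the spectral statement. The relations (5.1) follow from $(C_k)_{jj}\ge1$ and the eigenvector equation. ∎

**Lemma 5.2.** *If $h=2^q\ge2$, then $G$ can be chosen with all entries at least $1/2$ and $\|H_0\|\le175h$.*

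*Proof.* Let $\mathcal D_i$ be the partition of $\{1,\dots,h\}$ into $2^i$ intervals of equal length. Set

$$G=\tfrac12\mathbf 1\mathbf 1^\top+\gamma\sum_{i=1}^q2^{-i/4}\sum_{I\in\mathcal D_i}\mathbf 1_I\mathbf 1_I^\top,$$

where $\gamma$ makes the diagonal equal to $1$. Then $\gamma\ge1/11$.

The Haar basis diagonalizes $G$. The constant vector has eigenvalue at least $h/2$. For $0\le i<q$, the unit Haar vector $\eta_I$ supported on $I\in\mathcal D_i$ has eigenvalue

$$\lambda_i=\gamma h\sum_{j=i+1}^q2^{-5j/4}\ge h\,2^{-5i/4}/27 .$$

For $k\notin I$, the entry $\Lambda_{jk}$ does not depend on $j\in I$. Since $\eta_I$ has mean zero, $\Lambda^\top\eta_I$ is supported on $I$. Its norm is at most $|I|=h2^{-i}$, because the entries of $\Lambda$ lie in $[0,1]$.

Now $\|H_0\|=\|Z^\top Z\|=\|\Lambda^\top G^{-1}\Lambda\|$. Expand $G^{-1}$ in the Haar basis. The constant vector contributes at most $2h$, and the $2^i$ terms of level $i$ have disjoint supports. Thus

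$$\|H_0\|\le2h+\sum_{i=0}^{q-1}2^{i/2}\lambda_i^{-1}h^24^{-i}\le2h+27h\sum_{i\ge0}2^{-i/4}\le175h.\qquad∎$$

### 5.3. The tensor

**Proposition 5.3.** *There is an absolute constant $C$ with the following property. Let $n\ge h\ge4$, with $h$ a power of two. There are a binary tree with at most $Cnh$ leaves and at most $h+\log_2(Cnh)$ layers, ranks $r_t$, and a tensor with all mode sizes $5$, for which normalized RTL gives*

$$\Delta^2\le2,\qquad\|\mathcal A-\widehat{\mathcal A}\|^2\ge nh^2/16 .$$

*Proof.* Take $G$ from Lemma 5.2.

*Modes.* Every mode has the space $(\mathbb R^2\otimes\mathbb R^2)\oplus\mathbb R\omega$, where $\omega$ is a unit vector. There are $n$ *legs* of $h$ modes each. Within a leg we identify $(\mathbb R^2\otimes\mathbb R^2)^{\otimes h}$ with $(\mathbb R^2)^{\otimes h}\otimes(\mathbb R^2)^{\otimes h}$, and call these two factors the *flag* and the *data*. Each factor has a basis of binary strings. Let $e_0$ be the zero string, and let $e_a$ have a single $1$ in position $a$. We identify $\mathbb R^h$ with $\operatorname{span}(e_1,\dots,e_h)$.

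The remaining modes are *markers* and *fillers*. In these we fix two orthonormal vectors, *on* and *off*, orthogonal to $\omega$.

*Terms.* A *term* is a tensor product of one vector per leg, with its own marker on and all other markers and fillers off. Its *weight* is its squared norm. Put $\nu_{jk}=\|x_k^j\|^2$. There are three kinds of terms, each with a *deadline*.

1. For $1\le i\le n$, a *survivor* has $e_0\otimes x_0^h$ on leg $i$ and $e_0\otimes e_0$ on the other legs. Its deadline is $\infty$.
2. For $0\le f<j<h$, the *carrier* $(j,f)$ has a multiple of $e_f\otimes x_f^j$ on every leg. Its deadline is $j$, and its weight is
$$w_{j0}=\nu_{j0},\qquad w_{jf}=\nu_{jf}-\nu_{j,f-1}(\nu_{jf}/\nu_{j,f-1})^n\quad(f\ge1).$$
3. For $1\le f\le h$ and $0\le a\le h$, a *ballast* term of weight $2$ has a multiple of $e_f\otimes e_a$ on every leg. Its deadline is $f$.

By (5.1) and Bernoulli's inequality,

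$$0\le w_{jf}\le n(\nu_{j,f-1}-\nu_{jf})=nU_{jf}^2\qquad(f\ge1).$$

So the carriers have total weight at most $\|H_0\|^2+nh=O(nh)$. Replace each carrier or ballast term of weight $w$ by $\lceil w\rceil$ copies, each with its own marker, that share the weight equally. Every term with a finite deadline now has weight at most $1$, and there are $O(nh)$ markers.

Let $\mathcal B$ be the sum of all terms. Following the idea of [3], set

$$\mathcal A=\mathcal B+\sqrt2\,\omega^{\otimes d}.$$

*Tree.* Let $t_{i,k}$ consist of modes $k,\dots,h$ of leg $i$. For $k<h$, its children are mode $k$ and $t_{i,k+1}$. The *items of class $k$* are the markers with deadline $k$. Class $1$ also contains the nodes $t_{i,1}$ and the markers of the survivors.

Let $N_k$ be the size of class $k$, and let $g$ be minimal with $2^{g-1}\ge\sum_kN_k$. Place class $k$ at the first $N_k$ odd-numbered leaves of a perfect binary tree of depth $g$. Replace each maximal unused subtree by a filler. The resulting tree has $O(N_k+g)$ nodes. Attach it to a path descending from the root so that its own root has depth $k$, and end the path with a filler.

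The whole tree has $O(nh)$ leaves and height $g+h$, as required. We slice it by depth, keeping leaves in all later layers. The nodes $t_{i,k}$ and the markers with deadline $k$ have depth $g+k$. We call them *active at step $k$*. No two of them are siblings.

*Ranks.* Give $t_{i,k}$ the rank $(h-k+2)^2$ and each active marker the rank $2$. At every other node set $r_t=\operatorname{rank}\mathcal A_{(t)}$. At those nodes $\Pi_t=I$, because $\Gamma_t(\mathcal Y_t)\preceq\Gamma_t(\mathcal A)$. Hence all projectors of a step are computed from the same tensor.

For $x\in\mathbb R^h$, the Gram matrix of the leg vector $e_f\otimes x$ at $t_{i,k}$ is

$$e_{f'}e_{f'}^\top\otimes\Big(x_{[k]}x_{[k]}^\top+\sum_{a<k}x_a^2\;e_0e_0^\top\Big),\qquad f'=\begin{cases}f,&f\ge k,\\0,&f<k.\end{cases}\tag{5.2}$$

That of $e_f\otimes e_0$ is $e_{f'}e_{f'}^\top\otimes e_0e_0^\top$. All these matrices are supported on

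$$S_k=\operatorname{span}\big\{e_f\otimes e_a:\ f,a\in\{0,k,\dots,h\}\big\},$$

which has dimension $(h-k+2)^2$. Thus $\mathcal B$ satisfies every rank constraint, and $\Delta^2\le2$.

*The run of the algorithm.* We claim that before step $k$, the tensor is the sum of $\sqrt2\,\omega^{\otimes d}$ and the terms with deadline at least $k$, in the following state.

* (a) Survivor $i$ has $e_0\otimes x_{k-1}^h$ on leg $i$, and its other legs are unchanged.
* (b) Terms with flag $f\ge k$ are unchanged.
* (c) For $k\le j<h$, the carriers $(j,f)$ with $f<k$ have a nonzero multiple of $e_f\otimes x_{k-1}^j$ on every leg. Their total weight is $\nu_{j,k-1}$.

This holds for $k=1$. Assume it for some $k\le h$. Any two summands are orthogonal on some marker outside a given active node, so their Gram matrices at that node add.

At an active marker, the Gram matrix is diagonal. Its entry is $2$ for $\omega$, at least $n$ for *off* because of the survivors, and in $(0,1]$ for *on*. Truncation therefore deletes exactly the term that owns the marker.

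At $t_{i,k}$, formula (5.2) shows that the Gram matrix is block diagonal on $S_k\oplus\mathbb R\omega^{\otimes(h-k+1)}$, with the following blocks.

* On $e_0\otimes\operatorname{span}(e_k,\dots,e_h)$, only survivor $i$ and the carriers in (c) contribute. The block is $\sum_{j\ge k}(x^j_{k-1})_{[k]}(x^j_{k-1})_{[k]}^\top=C_k^2$.
* On $e_0\otimes e_0$, the other survivors contribute at least $n-1\ge3$.
* For each flag $f\ge k$, the ballast makes the block at least $2I$.
* On $\omega^{\otimes(h-k+1)}$, the entry is $2$.

The rank exceeds the prescribed rank by one. By Lemma 5.1, the unique smallest nonzero eigenvalue is $1$, with eigenvector $e_0\otimes u_k$. The algorithm discards this direction. For $f<k$ and $x\in\mathbb R^h$, it thus maps $e_f\otimes x$ to $e_f\otimes(I-u_ku_k^\top)x$. It fixes all other leg vectors that occur.

By (5.1), statements (a) and (b) hold for $k+1$. For $j>k$, each of the $n$ legs multiplies the weight in (c) by $\nu_{jk}/\nu_{j,k-1}$. Adding the weight $w_{jk}$ of the carriers with flag $k$ gives exactly $\nu_{jk}$. This proves (c) for $k+1$.

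*The error.* The markers keep the errors of different terms orthogonal. Each survivor changes by

$$x_0^h-x_h^h=\sum_kU_{hk}u_k.$$

Since $u_h=e_h$, the last coordinate of this vector is $\sum_kU_{hk}^2=\sum_kG_{hk}^2\ge h/4$. Summing over the $n$ survivors completes the proof. ∎

**Theorem 5.4.** *Let $K(d,L)$ be the supremum of $\|\mathcal A-\widehat{\mathcal A}\|/\Delta$ for normalized RTL over all binary trees with at most $d$ leaves, slicings with at most $L$ layers, ranks, and tensors with $\Delta>0$. There is an absolute constant $c>0$ such that, for $L\ge2\log_2d$,*

$$c\sqrt{d\min\{L,\sqrt d\}}\;\le\;K(d,L)\;\le\;2\sqrt{d\min\{L,\sqrt d\}} .$$

*Proof.* The upper bound follows from Theorem 4.1. For the lower bound we may assume that $d$ is large, since $K\ge1$. Let $h$ be the largest power of two not exceeding $\min\{L/2,\sqrt{d/C}\}$, and let $n=\lfloor d/(Ch)\rfloor$. Then $n\ge h\ge4$. The example of Proposition 5.3 has at most $d$ leaves and at most $L$ layers. It gives $K^2\ge nh^2/32\ge dh/(64C)$. ∎

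**Remark 5.5.** In these examples $W=O(nh)$. Taking $n=h$ shows that $W$ can underestimate the squared error by a factor of order $\sqrt d$. The stopping rule used in the experiments of [11] is therefore not a certificate in general. Theorem 4.1 supplies a safety factor of the optimal order.

## 6. A two-pass RTL algorithm

### 6.1. The algorithm

The speed of RTL comes from passing only $r_t$ columns down from each node. We keep this feature, but fix the basis at $t$ only after the bases of its children are known. A related separation of truncation sweeps from basis construction is used in [12] to apply tensor network operators. Our error estimate is a tree version of the Pythagorean argument for the TT-SVD [13].

We allow any routine that, given $F$ and $r$, returns a matrix $V$ with at most $r$ orthonormal columns such that

$$\mathbb E\|F-FVV^\top\|^2\le\alpha\,\tau_r(FF^\top).\tag{6.1}$$

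The exact truncated SVD has $\alpha=1$. The tree is binary.

**Algorithm 6.1.** The procedure $\mathrm{Basis}(t,F)$ takes a matrix $F$ whose rows are indexed by $t$.

1. Compute $V$ for $F$ and $r_t$, taking $V=I$ if $F$ has at most $r_t$ columns. Set $F_t=FV$ and $\varepsilon_t=\|F-F_tV^\top\|$.
2. If $t$ is a leaf, return an orthonormal basis $Q_t$ of $\operatorname{span}(F_t)$.
3. For the children $c=a,b$, compute $Q_c=\mathrm{Basis}(c,(F_t)_{(c)})$.
4. Let the transfer matrix $B_t$ be an orthonormal basis of $\operatorname{span}((Q_a\otimes Q_b)^\top F_t)$. Return $Q_t=(Q_a\otimes Q_b)B_t$.

Let $a,b$ be the children of the root, with $r_a\le r_b$, and put $A=\mathcal A_{(a)}$. Compute $Q_a=\mathrm{Basis}(a,A)$ and then $Q_b=\mathrm{Basis}(b,A^\top Q_a)$. The transfer matrix of the root is $Q_a^\top AQ_b$.

**Theorem 6.2.** *Algorithm 6.1 returns an HTD with ranks at most $r_t$. Every run satisfies $\|\mathcal A-\widehat{\mathcal A}\|^2\le W$, and*

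$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2\le\alpha\,(2d-3)\,\Delta^2 .$$

*Proof.* The bases are nested by construction, and $Q_t$ has at most $r_t$ columns. Put $P_t=Q_tQ_t^\top$. We show by induction that each call satisfies $\|(I-P_t)F\|^2\le\sum_{s\subseteq t}\varepsilon_s^2$, where $s$ ranges over nodes.

This is clear at leaves. At an internal node, the columns of $(P_a\otimes P_b)F_tV^\top$ lie in $\operatorname{span}(Q_t)$. Hence

$$\begin{aligned}\|(I-P_t)F\|^2&\le\|F-(P_a\otimes P_b)F_tV^\top\|^2=\varepsilon_t^2+\|(I-P_a\otimes P_b)F_t\|^2\\&\le\varepsilon_t^2+\sum_{c=a,b}\|(I-P_c)(F_t)_{(c)}\|^2,\end{aligned}$$

which completes the induction. At the root,

$$\|A-P_aAP_b\|^2=\|(I-P_a)A\|^2+\|(I-P_b)A^\top Q_a\|^2\le W.$$

Both initial calls satisfy $FF^\top\preceq\Gamma_t(\mathcal A)$. Since $F_tF_t^\top\preceq FF^\top$ for every choice of $V$, fact (G1) extends this to all calls. Conditioning on the input of a call, (6.1) and (3.1) give $\mathbb E\varepsilon_t^2\le\alpha\Delta^2$. The second child of the root discards nothing, so at most $2d-3$ nodes contribute to $W$. ∎

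**Remark 6.3.** A Gaussian sketch $F\Omega$ with oversampling $p\ge2$, followed by truncation to rank $r$, satisfies (6.1) with $\alpha=1+r/(p-1)$. Indeed, let $V_1$ contain $r$ dominant right singular vectors of $F$. The matrix $F\Omega(V_1^\top\Omega)^\dagger V_1^\top$ has rank at most $r$ and columns in the sketched range. By [7, Propositions 10.1 and 10.2], its expected squared distance from $F$ is $\alpha\,\tau_r(FF^\top)$. The truncated randomized SVD is the best approximation with these two properties, and projecting $F$ onto its row space cannot increase the error.

### 6.2. Complexity

As in [11], assume that a rank-$r$ randomized SVD of a matrix with $N$ entries costs $O(Nr)$. The SVDs in Algorithm 6.1 have the same sizes as those of the T-HOSVD variant of RTL in [11]. If $F_t$ has $n_t$ rows, step 4 costs $O(n_tr_t(r_t+r_a+r_b))$. This is dominated by the SVDs that produce $F_t$, $F_a$ and $F_b$. The product $A^\top Q_a$ needs one more pass over the input, at the cost of the first SVD. The asymptotic complexity is therefore that of RTL in [11].

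## 7. Conclusions

The worst-case quasi-optimality factor of sequential RTL truncation is $\Theta(d^{3/4})$ with normalization and $\Theta(\sqrt{d\log d})$ without it. Normalization lets a truncation in one branch alter the subspaces chosen in many others, and this can increase the error polynomially. Forming the transfer tensors on a return pass restores the factor $\sqrt{2d-3}$ and makes the discarded weight a valid error certificate, also with randomized SVDs.

Our lower bounds use tensors of high order and do not conflict with the experiments of [11]. We have not timed Algorithm 6.1, and the best constants for small $d$ remain to be found.

## Appendix A. Sharpness of Theorem 4.3

The example rests on the classical logarithmic growth of triangular truncation [10].

**Proposition A.1.** *There is $c>0$ such that, for all large $d$, some tensor of order at most $d$, binary tree, and ranks give $\|\mathcal A-\widehat{\mathcal A}\|\ge c\sqrt{d\log d}\,\Delta>0$ for unnormalized RTL.*

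*Proof.* Let $h$ be large and even. Use the notation of Section 5.2 with $G=\frac12(I+\mathbf 1\mathbf 1^\top)$, and put $R_k=(I-u_ku_k^\top)\cdots(I-u_1u_1^\top)$.

*One leg.* Let $Z_k=Z-\sum_{j\le k}u_je_j^\top$. For $a\ge k$, the number $u_a^\top Z_{k-1}e_j$ equals $0$ if $j<k$ and $\Lambda_{aj}$ otherwise. In particular $u_k^\top Z_{k-1}=e_k^\top$, so $R_kZ=Z_k$ by induction. It follows that

$$(R_{k-1}ZZ^\top R_{k-1}^\top)_{[k]}=C_k,\qquad Z^\top(I-R_h)Z=Z^\top U=\Lambda^\top.\tag{A.1}$$

For $s=1,\dots,h/2$, let $\theta_s=(2s-1)\pi/h$ and $v_s=h^{-1/2}(\mathrm e^{\mathrm ij\theta_s})_{j=1}^h$. These vectors and their conjugates form an orthonormal basis of $\mathbb C^h$, so $2\operatorname{Re}\sum_sv_sv_s^*=I$. The skew-symmetric part of $\Lambda^\top$ has entries $\frac14\operatorname{sign}(k-j)$ in position $(j,k)$. Summing a geometric series shows that $v_s$ is an eigenvector of this part, with eigenvalue $\frac{\mathrm i}4\cot(\theta_s/2)$. Hence $y_s=2v_s^*\Lambda^\top v_s$ satisfies

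$$|y_s|\le2h,\qquad\beta:=\sum_s\operatorname{Im}y_s=\tfrac12\sum_s\cot(\theta_s/2)=\Theta(h\log h).$$

*The tensor.* Take $n=h^3/2$ legs as in Section 5.3, without flags. Give each leg one extra mode, placed as the sibling of $t_{i,1}$. Let $z$ be the string whose only $1$ is in that mode. Put $\mu=h^2\beta/\pi$ and define unit vectors

$$\xi_s=\sqrt{2/\mu}\;Zv_s+\gamma_sz,\qquad\gamma_s\ge0 .$$

Since $\|Z\|_2^2\le2h^2$, this is possible with $\gamma_s^2\ge1/2$ for large $h$.

Let $\mathcal B_s=\sqrt\mu\,\bigotimes_{i=1}^n\xi_{s+i}$, with indices modulo $h/2$. Stack the real and imaginary parts of all $\mathcal B_s$ along one further mode to obtain a real tensor $\mathcal B$. Then $\|\mathcal B\|^2=h\mu/2$. Join this mode and the legs by any binary tree. As before, add a direction $\omega$ to every mode and set $\mathcal A=\mathcal B+\sqrt2\,\omega\otimes\cdots\otimes\omega$.

Give $t_{i,k}$ the rank $h-k+2$, and set $r_t=\operatorname{rank}\mathcal A_{(t)}$ elsewhere. Then $\mathcal B$ is feasible, so $\Delta^2\le2$.

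*The run of the algorithm.* The Gram matrix of $\mathcal B$ on a leg is $\mu\operatorname{Re}\sum_s\xi_s\xi_s^*$, and its block on $\mathbb R^h$ is $ZZ^\top$. In Definition 3.2, the node $t_{i,k}$ sees only the earlier truncations of its own leg. Suppose that these discarded $u_1,\dots,u_{k-1}$. By (A.1), its Gram matrix then consists of the block $C_k$, an entry of at least $\mu/2$ for $e_0$, and the entry $2$ for $\omega\otimes\cdots\otimes\omega$. By Lemma 5.1, the node discards $u_k$. By induction, the algorithm applies $R_h$ on every leg, fixing $z$ and the added rank-1 term.

*The error.* Let $\widehat{\mathcal B}$ be the image of $\mathcal B$. By (A.1), $\xi_s^*R_h\xi_s=1-y_s/\mu$. Every index occurs on $h^2$ legs of each $\mathcal B_s$, so

$$\langle\mathcal B,\widehat{\mathcal B}\rangle=\frac{h\mu}2\operatorname{Re}\prod_{s=1}^{h/2}(1-y_s/\mu)^{h^2}.$$

The product has argument $-h^2\beta/\mu+O(h^5/\mu^2)=-\pi+o(1)$. Its real part is therefore negative for large $h$, and

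$$\|\mathcal A-\widehat{\mathcal A}\|^2=\|\mathcal B-\widehat{\mathcal B}\|^2\ge\|\mathcal B\|^2=\Theta(h^4\log h).$$

The order of $\mathcal A$ is $n(h+1)+1=\Theta(h^4)$. Choosing $h$ as large as the bound $d$ permits proves the claim. ∎
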